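# Hierarchical Clustering with Bregman Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal clusterings of a data set at different resolutions need not be nested. We study the cost of nesting when loss is measured by an arbitrary Bregman divergence, and show that the worst case changes twice with the dimension of the data. On the line, a single hierarchy matches the best $k$-clustering, for every $k$, with $O(k)$ clusters. In the plane, $k(\log k)^{1+o(1)}$ clusters always suffice and are sometimes necessary. From dimension three on, $k^{1.61}$ clusters can be necessary, even if the loss may grow by an arbitrary factor. Rate distortion theory shows the same three regimes: the extra rate needed at rate $R$ is bounded on the line, of order $\log R$ in the plane, and of order $R$ in higher dimensions. The upper bounds do not depend on the divergence, the weights or the number of data points. The lower bounds hold for divergences of regular exponential families.

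**Keywords:** hierarchical clustering, Bregman divergences, Bregman information, successive refinement, random sampling

## 1. Introduction

Banerjee et al. (2005) showed that much of the theory of `kmeans` holds for every Bregman divergence. The best representative of a cluster is its mean, the cost of a clustering is the Bregman information it loses, and soft clustering is a rate distortion problem. These results treat one resolution at a time. Applications often require all resolutions at once, arranged so that fine clusters subdivide coarse ones.

For squared Euclidean distance, this requirement is known to be cheap. Some hierarchy is within a constant factor of optimal for every number of clusters (Lin et al., 2010), and every real source can be described in stages with a loss of at most half a bit (Lastras and Berger, 2001). The proofs rely on a relaxed triangle inequality or on translation invariance. A general Bregman divergence has neither property, so we ask: *how much larger must the levels of one hierarchy be, if they are to retain as much Bregman information as the best unconstrained clusterings?* Table 1 gives the answer.

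Table 1: Worst-case cost of a hierarchy, over all Bregman divergences and data sets.

| Dimension | Clusters needed to match the best $k$-clustering | Extra rate at rates up to $R$ |
|---|---|---|
| $d=1$ | $\Theta(k)$ | $O(1)$ |
| $d=2$ | $k(\log k)^{1+o(1)}$ | $\Theta(\log R)$ |
| fixed $d\ge3$ | between $\Omega(k^{1.61})$ and $O(k^4)$ | $\Theta(R)$ |

### 1.1 Contributions

1. We reduce the upper bounds on clusters and on rate to one problem about affine functions (Section 3).
2. On the line, we give a tree that does not depend on the weights and is within a constant of the rate distortion function at every distortion (Section 4).
3. Our main result is that hierarchies are nearly free for *every* Bregman divergence in the plane (Theorem 3). We also show that the logarithmic overheads are necessary (Theorems 4 and 5).
4. We show that this fails in three dimensions (Theorem 6). A similar obstruction occurs for the KL-divergence between Gaussians (Example 1).

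Logarithms are natural unless a base is shown. We write $H$ for entropy and $I$ for mutual information. The letter $C$ denotes an absolute constant whose value may change between occurrences.

## 2. Preliminaries

Let $\phi$ be strictly convex and differentiable on an open convex subset of $\mathbb R^d$, and let $\ell_\mu(x)=\phi(\mu)+\langle x-\mu,\nabla\phi(\mu)\rangle$ be its *tangent* at $\mu$. The Bregman divergence is $d_\phi(x,\mu)=\phi(x)-\ell_\mu(x)$. It is *regular* if $\phi$ is conjugate to the cumulant function of a regular exponential family (Banerjee et al., 2005, Theorem 6).

A *data set* is a random variable $X$ with values in a finite subset $\mathcal X=\{x_1,\dots,x_n\}$ of the domain. A *soft clustering* is a finite-valued random variable $Y$ jointly distributed with $X$. Its loss in Bregman information is

$$L(Y)=E\phi(X)-E\phi(E[X|Y])=\min_{(\ell_y)}E[\phi(X)-\ell_Y(X)].\tag{1}$$

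The minimum is over all choices of affine functions $\ell_y\le\phi$, and is attained by the tangents at the conditional means. Formula (1) also makes sense for any finite convex function. By Jensen's inequality, refining a clustering cannot increase its loss.

A partition $\mathcal P$ of $\mathcal X$ is a *hard clustering*, with loss $L(\mathcal P)$ and entropy $H(\mathcal P)$. The two benchmarks are

$$L_k=\min_{|\mathcal P|\le k}L(\mathcal P),\qquad R(D)=\min_{L(Y)\le D}I(X;Y).$$

The second is the rate distortion function of $X$ under $d_\phi$. It is continuous, convex and non-increasing on $[0,\infty)$.

**Definition 1** A *hierarchy* $\mathcal H$ is a set of partitions of $\mathcal X$ that is totally ordered by refinement and contains the partition into singletons. We put

$$N_{\mathcal H}(k)=\min\{|\mathcal P|:\mathcal P\in\mathcal H,\ L(\mathcal P)\le L_k\},\qquad R_{\mathcal H}(D)=\min\{H(\mathcal P):\mathcal P\in\mathcal H,\ L(\mathcal P)\le D\}.$$

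Our lower bounds on rate hold even for soft hierarchies with only two levels.

**Definition 2** For $D_1\ge D_2$, the *refinement gap* is

$$\Gamma(D_1,D_2)=\inf\sum_{l=1}^2\big(I(X;Y_l)-R(D_l)\big),$$

where the infimum is over soft clusterings such that $L(Y_l)\le D_l$ and $Y_1$ is a function of $Y_2$.

Every hierarchy satisfies $\sum_l(R_{\mathcal H}(D_l)-R(D_l))\ge\Gamma(D_1,D_2)$. The gap is also the least total excess rate of two-stage block codes (Rimoldi, 1994).

The next lemma, proved in Appendix A, lets us build examples from non-smooth functions.

**Lemma 1** *Let $\phi_0:\mathbb R^d\to\mathbb R$ be convex, let $\mathcal X$ be finite, and let $\epsilon>0$. There are a regular Bregman divergence $d_\phi$ and $\lambda>0$ with $|\phi/\lambda-\phi_0|\le\epsilon$ on the convex hull of $\mathcal X$.*

The factor $\lambda$ only changes the unit of loss, and we suppress it. Writing $L^0$ for the loss under $\phi_0$, we have $|L-L^0|\le2\epsilon$. There are finitely many partitions, so for any fixed $\Lambda\ge1$ and small enough $\epsilon$,

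$$L(\mathcal P)\le\Lambda L_k\quad\text{implies}\quad L^0(\mathcal P)\le\Lambda L^0_k.\tag{2}$$

## 3. From Codebooks to Hierarchies

In this section, we reduce both versions of the problem to a pointwise statement in which the weights play no role.

**Definition 3** A *codebook sequence* consists of non-empty sets $\mathcal C_1,\dots,\mathcal C_J$ of tangents with $|\mathcal C_j|\le2^j$. Successively finer partitions $\mathcal P_1,\dots,\mathcal P_J$ *dominate* it if each cluster of each $\mathcal P_j$ can be assigned a tangent $\ell$ such that $\ell(x)\ge\max_{\ell'\in\mathcal C_j}\ell'(x)$ for all $x$ in that cluster.

The assigned tangent need not belong to $\mathcal C_j$. This freedom is the source of the planar result.

We use the following coding theorem, stated here in nats with its constant rounded up.

**Lemma 2 (Li, 2024, Corollary 3)** *For every $D\ge0$, there are points $\mu_1,\mu_2,\dots$ in the convex hull of $\mathcal X$ and a random positive integer $T$, jointly distributed with $X$, such that $E\,d_\phi(X,\mu_T)\le D$ and $E\log T\le R(D)+2$.*

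**Proposition 1** *Suppose that every codebook sequence is dominated by partitions with $|\mathcal P_j|\le f(j)$, where $f$ is increasing.*

*(a) Some hierarchy has $N_{\mathcal H}(k)\le f(\lceil\log_2k\rceil)$ for all $k\ge2$.*

*(b) If $f(j)\le C2^{aj}j^C$ with $1\le a\le4$, then some hierarchy has $R_{\mathcal H}(D)\le aR(D)+Cd\log(2+R(D))$ for all $D\ge0$.*

**Proof** Fix $J\ge2$ with $2^J\ge n$. For (a), let $\mathcal C_j$ consist of the tangents at the means of an optimal $2^j$-clustering. By (1), $L(\mathcal P_j)\le L_{2^j}$.

For (b), let $D_m=\min\{D:R(D)\le m\}$ for integers $m\ge1$. Lemma 2 at $D_m$ gives points $\mu_{m,t}$ and an index $T_m$. For $j<J$, let $\mathcal C_j$ consist of the tangents at those $\mu_{m,t}$ with $m(m+1)t\le2^j$. There are at most $2^j$ of these. Let $\mathcal C_J$ consist of the tangents at the data points.

Take dominating partitions. Let $\ell_{j,x}$ be the tangent assigned to the cluster of $x$ in $\mathcal P_j$, and put $\delta_j(x)=\phi(x)-\ell_{j,x}(x)$, so that $\delta_J=0$. The random depth $U_m=\min\{J,\lceil\log_2(m(m+1)T_m)\rceil\}$ satisfies

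$$E\,\delta_{U_m}(X)\le D_m,\qquad EU_m\le m/\log2+C\log(m+1).\tag{3}$$

We next replace these depths by deterministic ones that increase with $m$. For $\beta>0$, consider the minimizers of $j+\beta\delta_j(x)$ over $j$. They are non-decreasing in $\beta$, and they are unique for all $x$ except at finitely many values of $\beta$. Pass through these values in increasing order. At each one, switch $x_1,\dots,x_n$ in turn from the smallest minimizer to the largest. This gives a pointwise non-decreasing sequence of rules $\tau:\mathcal X\to\{1,\dots,J\}$. It starts with $\tau\equiv1$, changes at most one point per step, and ends with $E\delta_{\tau(X)}(X)=0$.

Consider the first rule with $E\delta_{\tau(X)}(X)\le D_m$. Let $\tau_m$ be its predecessor, $z_m$ the point switched between them, and $\beta_m$ the current value of $\beta$. The rule $\tau_m$ minimizes $j+\beta_m\delta_j(x)$ pointwise and has distortion above $D_m$. Comparison with $U_m$ therefore gives $E\tau_m(X)\le EU_m$. If there is no predecessor, take $\tau_m\equiv1$, $\beta_m=0$ and $z_m=x_1$, and the same inequality holds. In all cases, $\tau_1\le\tau_2\le\cdots$.

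Make $z_m$ a singleton, and group the other points by their depth $\tau_m(x)$ and their cluster in $\mathcal P_{\tau_m(x)}$. By (1), this partition has loss at most $D_m$. Let $\mathcal Q_m$ be the common refinement of the first $m$ such partitions. The cluster of $x$ in $\mathcal Q_m$ is determined by the following data:

- the depth $j=\tau_m(x)$ and the cluster of $x$ in $\mathcal P_j$, which determine $\ell_{1,x},\dots,\ell_{j,x}$;
- the position of $x$ relative to $z_1,\dots,z_m$ in the order $x_1,\dots,x_n$, which has at most $2m+1$ values;
- for each $m'\le m$, all comparisons among the numbers $i-\beta_{m'}\ell_{i,x}(x)$ with $i\le j$.

Indeed, $\tau_{m'}(x)\le j$, so the last two items determine $\tau_{m'}(x)$. Given the first item, the last is a sign pattern of at most $mj^2$ affine functions on $\mathbb R^d$. It therefore has at most $(2mj^2+1)^d$ values.

A random positive integer $\tau$ has $H(\tau)\le1+\log E\tau$. Hence (3) and Jensen's inequality give $H(\mathcal Q_m)\le am+Cd\log(m+1)$. For a given $D$, use $m=\lfloor R(D)\rfloor+1$. ■

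The usual doubling argument now gives a bound in every dimension.

**Theorem 1** *For every Bregman divergence and data set in $\mathbb R^d$, some hierarchy has $N_{\mathcal H}(k)\le16k^4$ for all $k\ge2$, and some hierarchy has $R_{\mathcal H}(D)\le4R(D)+Cd\log(2+R(D))$ for all $D$.*

**Proof** For $i\ge1$, partition the data according to the largest tangent in $\bigcup_{j<2^i}\mathcal C_j$. This gives at most $2^{2^i}$ clusters. For $2^{i-1}\le j<2^i$, let $\mathcal P_j$ be the common refinement of the first $i$ of these partitions. Then $|\mathcal P_j|\le2^{2^{i+1}}\le2^{4j}$, and Proposition 1 applies. ■

## 4. Hierarchies on the Line

On the line, the bound on clusters is elementary. For the rate, we remove the logarithm in Proposition 1 by a direct construction. It also covers *separable* functions $\phi(x)=\sum_{i=1}^d\phi_i(x^{(i)})$ on a product of intervals.

**Theorem 2** *If $d=1$, some hierarchy has $N_{\mathcal H}(k)\le4k$ for all $k\ge2$. If $\phi$ is separable, and in particular if $d=1$, some hierarchy has $R_{\mathcal H}(D)\le R(D)+d\log24$ for all $D$.*

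**Proof** On the line, choosing the largest tangent in $\mathcal C_i$ gives at most $2^i$ intervals. Their common refinement over $i\le j$ has at most $2^{j+1}$ intervals, so Proposition 1(a) gives the first claim.

For the second, fix a coordinate and a compact interval containing its data values. Define the *size* of $[a,b]$ as $\min\{d_{\phi_i}(a,b),d_{\phi_i}(b,a)\}$. By continuity, every interval splits into two intervals of equal size. Fix such splits recursively.

Given $t>0$, keep splitting intervals of size greater than $t$. This stops, because such intervals have length bounded below and siblings have equal size. Two siblings are either both leaves or both split. Hence the parents of leaves, which we call *blocks*, tile the interval, and each has size greater than $t$. If the root is a leaf, regard it as the only block.

Since $d_{\phi_i}(x,\mu)=\int_\mu^x(\phi_i'(u)-\phi_i'(\mu))\,du$, every whole block between $\mu$ and $x$ contributes at least $t$ to this divergence. The indices of the blocks containing $x$ and $\mu$ therefore differ by at most $1+d_{\phi_i}(x,\mu)/t$.

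For $D>0$, take $t=D/d$ and let $W$ record the leaf containing each coordinate of $X$. These partitions are nested as $D$ varies. Using a suitable endpoint of each leaf as its representative shows that $L(W)\le D$.

Let $Y$ attain $R(D)$, and let $G_i$ be the difference between the block indices of $X$ and $E[X|Y]$ in coordinate $i$. Then $\sum_iE|G_i|\le2d$. Comparison with the distribution $2^{-|g|}/3$ on the integers gives $H(G_i)\le\log3+E|G_i|\log2$. Thus

$$H(W)\le I(X;Y)+H(W|Y)\le R(D)+d\log2+\sum_iH(G_i)\le R(D)+d\log24.$$

At $D=0$, the singletons attain $R(0)=H(X)$. ■

## 5. Hierarchies in the Plane

Two convex partitions of the plane can cross like the rows and columns of a grid, so superimposing optimal clusterings can be expensive. We avoid this by enlarging each codebook with a few tangents borrowed from the other resolutions.

**Theorem 3** *For every Bregman divergence and data set in $\mathbb R^2$, there is a hierarchy with*

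$$N_{\mathcal H}(k)\le Ck\log k\,(\log\log k)^4\quad\text{for all }k\ge3,$$

*and there is a hierarchy with*

$$R_{\mathcal H}(D)\le R(D)+C\log(2+R(D))\quad\text{for all }D\ge0.$$

### 5.1 Diagrams and Conflicts

Fix a codebook sequence and let $\mathcal A=\bigcup_j\mathcal C_j$. The *bisector* of two functions in $\mathcal A$ is the set on which they agree. After a small perturbation of $\mathcal A$, we may assume that:

- bisectors of distinct pairs are non-parallel lines;
- no point lies on more than three bisectors;
- no data point lies on a bisector.

This is possible because any two pairs, and some three among any four pairs, form a forest, and the differences along a forest can be perturbed independently. If the perturbation is small enough, a function that is largest in a subset of $\mathcal A$ at a data point was also largest there before. It thus suffices to dominate the perturbed sequence using members of $\mathcal A$.

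For $\mathcal S\subseteq\mathcal A$, put $g_{\mathcal S}=\max_{h\in\mathcal S}h$. The *diagram* of $\mathcal S$ consists of the open convex cells on which one function is strictly largest. An *edge* is a non-empty set on which two given functions agree and exceed all the others. The adjacency graph of the cells is planar, so the number of edges satisfies $e(\mathcal S)\le3|\mathcal S|$.

**Definition 4** For $h\in\mathcal A\setminus\mathcal S$, the *conflict number* $\kappa(h,\mathcal S)$ is the number of edges of $\mathcal S$ that contain a point where $h\ge g_{\mathcal S}$. For $h\in\mathcal S$, it is zero. We write $\kappa(\mathcal S',\mathcal S)=\sum_{h\in\mathcal S'}\kappa(h,\mathcal S)$.

**Lemma 3** *Group the data points according to their largest function in each of $\mathcal S_1,\dots,\mathcal S_j$. The number of groups is at most*

$$C\sum_i|\mathcal S_i|+C\sum_{i\ne i'}\kappa(\mathcal S_{i'},\mathcal S_i).$$

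**Proof** Enclose the data in an open triangle whose sides are parallel to no bisector. Each group lies in its own open convex polygon, obtained by intersecting the triangle with one cell of each diagram. A vertex of such a polygon is a corner of the triangle, an endpoint of an edge clipped to the triangle, or a crossing of non-parallel edges from two diagrams. At most five bisectors and sides pass through any point, so a point is a vertex of at most ten polygons. It remains to count crossings.

Suppose that an edge $e$ of $\mathcal S$ crosses an edge $e'$ of $\mathcal S'$ at $x$, where $g_{\mathcal S'}(x)\ge g_{\mathcal S}(x)$. If both functions defining $e'$ belonged to $\mathcal S$, they would also define $e$, and the edges would be parallel. So one of them, say $h$, lies outside $\mathcal S$, and $e$ is counted by $\kappa(h,\mathcal S)$. Charge the crossing to $(h,e)$.

A line crosses the boundary of the convex cell of $h$ at most twice. The two diagrams therefore have at most $2\kappa(\mathcal S',\mathcal S)+2\kappa(\mathcal S,\mathcal S')$ crossings. ■

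The key fact is that a codebook has a random enlargement against which *every* function has few conflicts on average, however large $\mathcal A$ is.

**Lemma 4** *If $\mathcal C\subseteq\mathcal A$ and $1\le|\mathcal C|\le m$, there is a random set $\mathcal S$ with $\mathcal C\subseteq\mathcal S\subseteq\mathcal A$ and $|\mathcal S|\le3m$ such that $E\kappa(h,\mathcal S)\le30$ for every $h\in\mathcal A$.*

**Proof** By the minimax theorem for finite games, it suffices to find, for each distribution $\pi$ on $\mathcal A$, one such set with $E_{h\sim\pi}\kappa(h,\mathcal S)\le30$.

Suppose that we add $h\notin\mathcal S$ to $\mathcal S$, and that its new cell has $s$ edges. Exactly $e(\mathcal S)-e(\mathcal S\cup\{h\})+s$ old edges disappear. Every other conflicting edge is shortened and ends at its own vertex of the new cell, which has at most $s$ vertices. Hence

$$\kappa(h,\mathcal S)\le2s+e(\mathcal S)-e(\mathcal S\cup\{h\}).\tag{4}$$

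This also holds for $h\in\mathcal S$ if we put $s=0$.

Draw $h_1,h_2,\dots$ independently from $\pi$. Let $\mathcal S_r=\mathcal C\cup\{h_1,\dots,h_r\}$, and let $s_r$ be the value of $s$ when $h_r$ is added. It can be non-zero only if $h_r$ occurs exactly once among the first $r$ draws. Each edge borders two cells, so exchangeability gives, for $r>m$,

$$Es_r\le\frac{2Ee(\mathcal S_r)}r\le\frac{6(m+r)}r\le12.$$

When we sum (4), the edge counts telescope:

$$\sum_{r=m+1}^{2m}E\kappa(h_r,\mathcal S_{r-1})\le24m+Ee(\mathcal S_m)\le30m.$$

Since $h_r$ is independent of $\mathcal S_{r-1}$, some realization of some $\mathcal S_{r-1}$ has the required property. ■

### 5.2 Construction of the Hierarchy

Enlarging each codebook independently by Lemma 4 already gives $E|\mathcal P_j|\le Cj2^j$ in Lemma 3. To obtain one hierarchy that is good at every level, we draw several candidates for each codebook.

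**Proof of Theorem 3** Put $\lambda_j=\log_2(j+1)$ and $b_j=j\lambda_j^3$. For each $j$, let $\mathcal F_j$ be a list of $\lceil3\lambda_j\rceil\le4\lambda_j$ enlargements of $\mathcal C_j$, drawn by Lemma 4 with $m=2^j$. All draws are independent. If $\mathcal S'\in\mathcal F_j$ and $\mathcal S$ is any other candidate, then $E[\kappa(\mathcal S',\mathcal S)\mid\mathcal S']\le90\cdot2^j$.

Let $K=720\big(1+\sum_{j\ge1}1/(j\lambda_j^2)\big)$, which is finite. Call $\mathcal S\in\mathcal F_i$ *good* if

$$\sum_{j>i}\sum_{\mathcal S'\in\mathcal F_j}\frac{\kappa(\mathcal S',\mathcal S)}{2^jb_j}+\sum_{j<i}\sum_{\mathcal S'\in\mathcal F_j}\frac{\kappa(\mathcal S',\mathcal S)}{2^i\lambda_i}\le K.\tag{5}$$

Condition on the lists other than $\mathcal F_i$. The left side then has mean at most $K/2$, so the members of $\mathcal F_i$ are independently good, each with probability at least $1/2$. The probability that some list has no good member is thus at most $\sum_i(i+1)^{-3}<1/4$.

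For $\mathcal S'\in\mathcal F_j$, define

$$Z(\mathcal S')=\sum_{i<j}\sum_{\mathcal S\in\mathcal F_i}\min\Big\{1,\frac{\kappa(\mathcal S',\mathcal S)}{K2^jb_j}\Big\}.$$

Given $\mathcal S'$, this is a sum of independent variables in $[0,1]$ with total mean at most $360/K\le1/2$. Hence $Ee^{Z(\mathcal S')}\le e^{(e-1)/2}<3$. The probability that $Z(\mathcal S')>6\lambda_j$ for some $j$ and some $\mathcal S'\in\mathcal F_j$ is at most $\sum_j12\lambda_je^{-6\lambda_j}<1/4$.

Fix an outcome in which neither failure occurs, and choose a good $\mathcal S_j$ from each list. For $i<j$, goodness of $\mathcal S_i$ shows that its term in $Z(\mathcal S_j)$ is not truncated. Together with (5) for $\mathcal S_j$, this gives

$$\sum_{i<j}\kappa(\mathcal S_j,\mathcal S_i)\le6K2^jj\lambda_j^4,\qquad\sum_{i<j}\kappa(\mathcal S_i,\mathcal S_j)\le K2^j\lambda_j.$$

Let $\mathcal P_j$ be the grouping of Lemma 3 for $\mathcal S_1,\dots,\mathcal S_j$. These partitions are nested, and they dominate the codebook sequence because $\mathcal C_j\subseteq\mathcal S_j$. Summing the last bounds over levels gives $|\mathcal P_j|\le C2^jj\lambda_j^4$. Both claims follow from Proposition 1. ■

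### 5.3 Lower Bounds

In the first example, each resolution forces the hierarchy to cut a family of rays at a new radius.

**Theorem 4** *For every integer $m\ge18$, there are a regular Bregman divergence and a data set in $\mathbb R^2$ such that every hierarchy has $N_{\mathcal H}(k)\ge k\log k/(9\log\log k)$ for some $k\ge m$.*

**Proof** By Lemma 1 and (2), we may work with $\phi_0(x)=\max\{0,\|x\|-1\}$. Take $q=m^{4m}$ equally spaced rays from the origin. For $r=1,\dots,m$, *ring* $r$ has one point on each ray at radius $1+t_r$, where $t_r=m^{-8r}$. Give these points weight $1/t_r$. Normalizing the weights only rescales the loss.

Call a cluster, and its points, *active* if its mean lies outside the unit disc. By (1), an inactive point contributes $1$ to $L^0$. An active point on ring $r$, at angle $\alpha\in[0,\pi]$ from its cluster mean, contributes

$$\frac{(1+t_r)(1-\cos\alpha)}{t_r}\in\Big[\tfrac15(\alpha m^{4r})^2,\ (\alpha m^{4r})^2\Big].\tag{6}$$

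In particular, $L^0_q=0$, and a partition of zero loss has every cluster inside one ray.

For $1\le i<m$, put $k_i=m^{4i+2}+1$. Serve the rings $r>i$ by the zero function. Serve the other rings by the functions $\langle u,x\rangle-1$ for $m^{4i+2}$ equally spaced unit vectors $u$. Then

$$L^0_{k_i}\le q(m-i)+q\pi^2\sum_{r\le i}m^{8(r-i)-4}\le q(m-i)+q/m.$$

Suppose that $\mathcal P_i$ has at most $m^{4i+3}$ clusters and loss at most $L^0_{k_i}$. Call a point *exceptional* if it is inactive on a ring $r\le i$ or active on a ring $r>i$. Call a point of the second kind *near* if $\alpha\le4m^{-4r}$.

Each cluster has at most $3qm^{-4r}$ near points on ring $r$, so there are at most $4q/m$ near points in all. By (6), the other active points on rings $r>i$ contribute at least $2$ each. If $w$ exceptional points are not near, it follows that

$$L^0(\mathcal P_i)\ge q(m-i)-4q/m+w.$$

Thus $L^0(\mathcal P_i)>0$ and $w\le5q/m$. There are at most $9q/m\le q/2$ exceptional points, so at least half of the rays contain none. We call these rays *clean at level $i$*.

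Now consider a hierarchy. If $N_{\mathcal H}(k_i)>m^{4i+3}$ for some $i$, then $N_{\mathcal H}(k_i)\ge mk_i/2$. Otherwise the hierarchy contains partitions $\mathcal P_1,\dots,\mathcal P_{m-1}$ as above, and each of its zero-loss partitions refines all of them. On a ray that is clean at level $i$, the partition $\mathcal P_i$ separates the point of ring $i$ from those of all later rings. Each ray therefore carries at least as many clusters as it has clean levels, and $N_{\mathcal H}(q)\ge(m-1)q/2$.

In either case, $N_{\mathcal H}(k)\ge(m-1)k/2$ for some $k$ with $m\le k\le q$. For such $k$, we have $\log k/\log\log k\le4m$. ■

In the second example, the radius of a point determines how accurately its angle should be described. One description need not reveal the radius, but the distance between a coarse and a fine description does.

**Theorem 5** *For every integer $m\ge2$, there are a regular Bregman divergence and a data set in $\mathbb R^2$ with $R(0)\le4m$ and $\Gamma(D_1,D_2)\ge\log m-C$ for some $D_1\ge D_2$.*

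**Proof** Let $\phi_0(x)=\|x\|$ and $X=4^V(\cos A,\sin A)$. Here $V$ is uniform on $\{1,\dots,m\}$, and $A$ is independent of $V$ and uniform on $q=2^{4m}$ equally spaced angles. Then $R(0)=\log(mq)\le4m$. Put $\beta_1=1$, $\beta_2=4^{2m}$ and $\sigma_l=2^V\sqrt{\beta_l}$. Apply Lemma 1 with $\epsilon=1/\beta_2$, and let $D_l$ minimize $R(D)+\beta_lD$. Then $D_1\ge D_2$.

Consider the soft clustering that chooses one of the $q$ directions $u$ with probability proportional to $e^{-\sigma_l^2(1-\cos\alpha)}$, where $\alpha$ is the angle between $u$ and $X$. Use the functions $\langle u,x\rangle$ in (1), and bound mutual information by the expected relative entropy to the uniform distribution. This gives

$$R(D_l)+\beta_lD_l\le-E\log\Big(\frac1q\sum_ue^{-\sigma_l^2(1-\cos\alpha)}\Big)+2\le E\log\sigma_l+C.\tag{7}$$

Now let $Y_1,Y_2$ be as in Definition 2. Let $u_l$ be the direction of $E[X|Y_l]$, chosen arbitrarily if this mean is zero, and let $\alpha_l$ be the angle between $u_l$ and $X$. Then $\beta_lL^0(Y_l)=E\sigma_l^2(1-\cos\alpha_l)$. Put $s_l=\max\{\sigma_l\alpha_l,2^{-m}\}$. For fixed $V$ and $u_l$, we claim that

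$$\frac1q\sum_A\exp\Big(-\sigma_l^2(1-\cos\alpha_l)+\tfrac12|\log s_l|\Big)\le\frac C{\sigma_l}.\tag{8}$$

Indeed, the summand is at most $g(\sigma_l\alpha_l)$ for the decreasing function $g(s)=Ce^{-s^2/6}\max\{s,2^{-m}\}^{-1/2}$. On either side of $u_l$, the arguments are spaced by $\Delta=2\pi\sigma_l/q\le2\pi2^{-m}$. The sum is therefore at most $2g(0)+(2/\Delta)\int_0^\infty g\le C/\Delta$, which proves (8).

Apply the inequality $H(p)+\sum_ap_af_a\le\log\sum_ae^{f_a}$ to the law of $A$ given $(V,Y_l)$. With (8), it yields

$$I(A;Y_l|V)+\beta_lL^0(Y_l)\ge E\log\sigma_l+\tfrac12E|\log s_l|-C.$$

Since $\beta_lL^0(Y_l)\le\beta_lD_l+2$, the chain rule and (7) give

$$I(X;Y_l)-R(D_l)\ge I(V;Y_l)+\tfrac12E|\log s_l|-C.\tag{9}$$

Let $\zeta$ be the angle between $u_1$ and $u_2$. Let $\hat V$ be an element of $\{1,\dots,m\}$ nearest to $-\log_2\zeta$, with $\hat V=m$ if $\zeta=0$. It is a function of $Y_2$, and

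$$|V-\hat V|\le2+|\log_2s_1|+|\log_2s_2|.$$

This is immediate if $s_1=2^{-m}$ or $s_2\ge2^{m-1}$. Otherwise $\alpha_2<\alpha_1/2$, so $\zeta$ is within a factor of two of $\alpha_1=2^{-V}s_1$, and the bound again follows.

Comparing the law of $V-\hat V$ with the distribution proportional to $2^{-|v|/2}$ gives

$$H(V|Y_2)\le C+\tfrac12E|\log s_1|+\tfrac12E|\log s_2|.$$

Add (9) for $l=1,2$, and use $I(V;Y_2)=\log m-H(V|Y_2)$. ■

## 6. Three or More Dimensions

In three dimensions, two large families of convex cells can have every cell of one family adjacent to every cell of the other. We exploit this by placing a grid on a saddle. Let $\gamma=(1+\sqrt5)/2$.

**Theorem 6** *Let $d\ge3$, let $B\ge2$ be an integer, and let $\Lambda\ge1$. Each of the following holds for some regular Bregman divergence and data set in $\mathbb R^d$.*

*(a) For every hierarchy, there is a $k\ge B$ such that each of its partitions with loss at most $\Lambda L_k$ has at least $k^\gamma/4$ clusters.*

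*(b) There are $D_1\ge D_2$ with $R(D_2)\le2\log B$ and $\Gamma(D_1,D_2)\ge\log B-4$.*

**Proof** Let $X$ be uniform on the points $x_{ab}=(a,b,a^2-b^2)$, where $1\le a\le A$ and $1\le b\le B$ are integers. Any further coordinates are zero. A *row* has fixed $a$, and a *column* has fixed $b$. For a large $M$, let $\phi_0$ be the maximum of the $A+B$ affine functions

$$f_{a'}(x)=M(2a'x^{(1)}-a'^2),\qquad g_{b'}(x)=M(x^{(3)}+2b'x^{(2)}-b'^2)-1.$$

Then $\phi_0(x_{ab})=Ma^2$, and

$$(\phi_0-f_{a'})(x_{ab})=M(a-a')^2,\qquad(\phi_0-g_{b'})(x_{ab})=M(b-b')^2+1.\tag{10}$$

The minimum in (1) is attained among these functions. The partition into rows has loss $0$, and the partition into columns has loss at most $1$.

(a) Take $A=\lceil B^\gamma\rceil$ and $M>\Lambda AB$, and use Lemma 1 and (2). By (10), a partition with $L^0\le\Lambda$ has every cluster inside a row or a column. A partition with $L^0=0$ has every cluster inside a row.

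If every partition in the hierarchy with $L^0\le\Lambda$ has at least $A/2$ clusters, take $k=B$. Otherwise some such partition has fewer than $A/2$ clusters, and at least $A/2$ rows contain none of its clusters entirely. The $B$ points of each such row lie in distinct clusters. Every zero-loss partition in the hierarchy refines this one, and so has at least $AB/2\ge A^\gamma/4$ clusters. Take $k=A$.

(b) Take $A=B^2$, $D_1=1+2\epsilon$ and $D_2=2\epsilon$, where $\epsilon$ is as in Lemma 1. Then $R(D_1)\le\log B$ and $R(D_2)\le2\log B$.

Let $Y_1,Y_2$ be as in Definition 2. The optimal function in (1) for each value of $Y_l$ names a row or a column. By (10), the set named by $Y_1$ contains $X$ except with probability at most $(1+4\epsilon)/M$. Similarly, $Y_2$ names the row of $X$ except with probability at most $4\epsilon$. Choose $M$ and $\epsilon$ so that these bounds sum to at most $1/\log(AB)$.

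Let $p$ be the probability that $Y_1$ names a row. Conditioning on whether an error occurs gives

$$H(X|Y_1)\le2+p\log B+(1-p)\log A,\qquad H(X|Y_2)\le2+p\log B.$$

The second bound holds because a row and a column determine $X$. Since $H(X)=3\log B$, we obtain $I(X;Y_1)+I(X;Y_2)\ge4\log B-4$. ■

Polynomial growth also occurs for a fixed divergence in common use.

**Example 1 (Gaussians)** The KL-divergence between Gaussians on $\mathbb R^3$ is a regular Bregman divergence in the nine expectation parameters, with $\phi=-\frac12\log\det\Sigma$. Take equally weighted data $\mathcal N(z,\epsilon I)$. A cluster whose locations $z$ have covariance $\Sigma_0$ loses $\frac12\log\det(I+\Sigma_0/\epsilon)$ per unit weight. After division by $\frac12\log(1/\epsilon)$, the loss of a partition tends to the weighted average affine dimension of its clusters. Implication (2) holds with this limit as $L^0$.

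Let the locations be the intersections of $A$ generic lines with $B$ parallel planes, so that $L^0_B\le2$ and $L^0_A\le1$. By genericity, three locations on distinct lines are not collinear. Four locations on distinct lines are coplanar only if they share one of the given planes. Hence a cluster has at most $3B$ points if it has dimension at most one, or if it has dimension two and lies in none of the given planes.

Consider a partition with at most $A/100$ clusters and $L^0\le2$. The clusters just described hold at most 3% of the data, so the three-dimensional clusters hold at most 6%. At least 91% of the data therefore lie in two-dimensional clusters inside the given planes. In particular, $L^0>1$.

A partition with $L^0\le1$ in the same hierarchy must refine this one. At least half of its data lie in clusters of dimension at most one. So at least 41% lie in clusters of at most two points, and there are at least $AB/5$ clusters. Taking $A=\lceil B^\gamma\rceil$ gives $N_{\mathcal H}(k)\ge k^\gamma/100$ for $k=B$ or $k=A$.

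## 7. Related Work

Simultaneous guarantees for all levels of a hierarchy were proved for $k$-center by Dasgupta and Long (2005), and for further objectives by Lin et al. (2010). Arutyunova and Röglin (2022) determine the best possible factors for radius and diameter. This literature fixes the number of clusters and relaxes the loss, using metric assumptions. We keep the loss and relax the number of clusters. Telgarsky and Dasgupta (2012) develop agglomerative algorithms for Bregman divergences, and our lower bounds apply to the output of any such algorithm.

Successive refinement was introduced by Koshelev (1980) and Equitz and Cover (1991). The rate bound of Theorem 2 is a Bregman counterpart, with a larger constant, of the squared-error bounds of Ziv (1985) and Lastras and Berger (2001). Comparing a fixed quantizer with an optimal test channel follows Ziv. Lemma 2 rests on the Poisson functional representation of Li and El Gamal (2018). The sweep over $\beta$ in Proposition 1 resembles optimal tree pruning (Chou et al., 1989). The radius in Theorem 5 acts as distortion side information in the sense of Martinian et al. (2008).

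Bregman Voronoi diagrams were studied by Boissonnat et al. (2010). The sampling step of Lemma 4 uses the method of Clarkson and Shor (1989), in the backwards form of Seidel (1993). The closest geometric result is that of Kaplan et al. (2011): if $n$ affine functions on the plane are inserted in uniformly random order, the overlay of all their diagrams has expected size $O(n\log n)$. In clustering, the functions needed at each level are dictated by the data and can be far from a random sample. The minimax enlargement removes the assumption of random order. Saddle constructions like that of Theorem 6 go back to the lower bound of Chazelle (1984) for convex partitions.

## 8. Concluding Remarks

The basic theory of flat clustering is the same for all Bregman divergences, but the worst-case cost of a hierarchy depends sharply on the dimension. It is bounded on the line and logarithmic in the plane, without any assumption on the curvature of $\phi$. In three dimensions, the clusters that are useful at one resolution can be incompatible with those needed at another.

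Our upper bounds are existence results, and we make no claim about running time. Three quantitative questions remain open. The planar bounds on the number of clusters differ by a power of $\log\log k$. Theorem 4 requires the optimal loss to be matched exactly, so $O(k)$ clusters may suffice in the plane if a constant factor in loss is allowed. Finally, for each $d\ge3$, we have only located the best exponent in $[\gamma,4]$.

## Appendix A. Proof of Lemma 1

Choose a cube containing $\mathcal X$ in its interior. Subdivide it into subcubes on which $\phi_0$ varies by at most $\epsilon$, and let $\mathcal G$ be the set of their corners. The function

$$\psi(\theta)=\log\sum_{z\in\mathcal G}\exp\big(\langle z,\theta\rangle-\lambda\phi_0(z)\big)$$

is finite on $\mathbb R^d$, and $\mathcal G$ affinely spans $\mathbb R^d$. So $\psi$ is the cumulant function of a regular exponential family. Its conjugate is

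$$\phi(x)=\min\Big\{\lambda\sum_zp_z\phi_0(z)-H(p):\ \sum_zp_zz=x\Big\},$$

where $p$ ranges over distributions on $\mathcal G$. Jensen's inequality gives $\phi\ge\lambda\phi_0-\log|\mathcal G|$. Choosing $p$ on the corners of a subcube containing $x$ gives $\phi(x)\le\lambda(\phi_0(x)+\epsilon)$. It suffices to take $\lambda\ge\epsilon^{-1}\log|\mathcal G|$. ■
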